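\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{parskip,booktabs,algorithm,algorithmic}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Ot}{\widetilde{\mathcal O}}
\newcommand{\alg}{\texttt{SideBet}}
\DeclareMathOperator{\clip}{clip}

\title{Parameter-Free Heavy-Tailed Bandits with Divisible Stakes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a heavy-tailed bandit, the rewards satisfy $\E|X|^{1+\epsilon}\le u$ and nothing more. Genalti and Metelli showed that a learner who does not know $(\epsilon,u)$ pays twice. Its worst-case regret is polynomially larger than the oracle rate, and a good worst-case guarantee forces polynomial regret even on deterministic instances. We show that both costs come from having to place the whole stake on one arm. We let the learner divide its stake into $m$ lots, while it still observes a single number, its total payoff. This does not help a learner who knows $(\epsilon,u)$, up to a logarithmic factor. For a learner who does not, we prove that the optimal regret with $K$ arms and $T$ rounds is, up to logarithmic factors,
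\[
u^{\frac1{1+\epsilon}}\Big(K^{\frac{\epsilon}{1+\epsilon}}T^{\frac1{1+\epsilon}}+(K/m)^{\frac{\epsilon}{1+2\epsilon}}T^{\frac{1+\epsilon}{1+2\epsilon}}\Big).
\]
The case $m=1$ is the known result. Once $m\ge\sqrt{T/K}$, one algorithm attains the oracle rate for all $(\epsilon,u)$, with no further assumption and even against an adversary. With fully divisible stakes, the same algorithm has polylogarithmic regret on every stochastic instance with a unique, light-tailed best arm. If the best arm has Pareto tails of index $r$, its regret is $\Ot(T^{1/r})$, and we prove that no algorithm with the oracle rate does better in general. The algorithm places small side bets of random size, which turn the magnitude of unseen rewards into the frequency of an observable event.
\end{abstract}

\section{Introduction}

An investor choosing among assets faces returns whose mean may be carried by a few extreme days. Heavy-tailed bandits describe such problems by requiring only $\E|X|^{1+\epsilon}\le u$ of each reward, with $\epsilon\in(0,1]$. With $K$ arms and $T$ rounds, a learner who is told $(\epsilon,u)$ can reach the \emph{oracle rate}
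\begin{equation}\label{eq:oracle}
\Ot\big(u^{\frac1{1+\epsilon}}K^{\frac\epsilon{1+\epsilon}}T^{\frac1{1+\epsilon}}\big),
\end{equation}
and this rate is optimal \citep{bubeck}.

\citet{gm26} determined what happens when the parameters are withheld. The best exponent of $T$ rises to $(1+\epsilon)/(1+2\epsilon)$, so that $\sqrt T$ becomes $T^{2/3}$ under finite variance. No strategy is optimal for all $\epsilon$ at once. Moreover, a strategy with a good worst-case bound must explore polynomially often even when all rewards are constant. These results have a common cause: an arm that looks poor may hide a rare, enormous reward, and each look at it costs a whole round.

An investor, however, need not put everything on one asset, and a small position is enough to feel an enormous return. We therefore let the learner divide its stake into $m$ equal lots and spread them over the arms. It observes only the total payoff, so a small position is buried in the noise of a large one, and the total does not say which arm produced an outlier. The usual bandit is the case $m=1$. We determine the price of adaptivity for every $m$.

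\paragraph{Contributions.}
We first show that dividing the stake does not improve the rate \eqref{eq:oracle} when $(\epsilon,u)$ is known, beyond a factor $\sqrt{\log(eK)}$ (Theorem~\ref{thm:known}). The benchmark is thus the same for all $m$.

We then give an algorithm, \alg, with one tuning parameter $n\in[1,T/K]$ and no knowledge of $(\epsilon,u)$. Its regret is
\begin{equation}\label{eq:profile}
\Ot\Big(u^{\frac1{1+\epsilon}}\Big(\frac{Kn}{m}+Tn^{-\frac{\epsilon}{1+\epsilon}}\Big)\Big)
\end{equation}
for all $(\epsilon,u)$ simultaneously, in stochastic and adversarial environments (Theorem~\ref{thm:ubfree}). Conversely, for every strategy there is an $n$ such that \eqref{eq:profile} is a lower bound at every $\epsilon$ (Theorem~\ref{thm:lbfree}). This identifies all attainable worst-case guarantees, up to logarithmic factors. In particular, \emph{with $\sqrt{T/K}$ lots the oracle rate is attainable for all $(\epsilon,u)$ at once, with no assumption beyond the moment condition}. With polynomially fewer lots it is not (Corollary~\ref{cor:price}).

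Finally, we find what the oracle guarantee costs on a fixed instance. Suppose that the best arm has a finite moment of order $r$, and let $\Delta_{\min}$ be the smallest gap. With the tuning that gives the oracle rate, \alg{} has regret
\begin{equation}\label{eq:dep}
\Ot\Big(K\Big(\frac{u}{\Delta_{\min}}\Big)^{1/\epsilon}+K\Big(\frac TK\Big)^{1/r}+\frac Tm\Big),
\end{equation}
where the scale of the last two terms is omitted (Theorem~\ref{thm:ubdep}). The first term is the familiar gap-dependent one. We prove that the other two are unavoidable (Theorem~\ref{thm:lbdep}). With fully divisible stakes, the polynomial cost of guarding against hidden tails is therefore set by the tail of the \emph{best} arm alone, and it disappears when that tail is light. For $m=1$, polylogarithmic regret is incompatible with a $\sqrt T$ worst-case bound even for bounded rewards of unknown range \citep{hadiji}.

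\section{Heavy-Tailed Bandits with Divisible Stakes}

\paragraph{Interaction Protocol.}
Let $T\ge K\ge2$, and let $\mathcal W_\infty$ be the probability simplex in $\mathbb R^K$, with vertices $e_1,\dots,e_K$. For $m\in\mathbb N$, let $\mathcal W_m=\{w\in\mathcal W_\infty: mw\in\mathbb Z^K\}$. We set $1/\infty=0$. The learner knows $K$, $T$ and $m$. In round $t$, it selects $W_t\in\mathcal W_m$, possibly at random, and the environment draws $X_t\in\mathbb R^K$. The learner receives
\[
Y_t=\langle W_t,X_t\rangle
\]
and observes nothing else. Its regret is $R_T=\max_{i\in[K]}\E\sum_{t\le T}(X_{t,i}-Y_t)$. For $m=\infty$, this is the protocol of bandit linear optimization on the simplex \citep{abernethy}. Playing $w$ and drawing one arm from the distribution $w$ give the same expected payoff. They differ in what is observed.

\paragraph{Heavy-Tailed Environments.}
Throughout, we write
\[
p=1+\epsilon,\qquad \rho=\frac{\epsilon}{1+\epsilon}=1-\frac1p,\qquad V=u^{1/p}.
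\]
A \emph{stochastic instance} $\nu\in\mathcal H_{\epsilon,u}$ has i.i.d.\ vectors $X_t$ with independent coordinates and $\E|X_{t,i}|^p\le u$. Its gaps are $\Delta_i=\max_j\E X_{t,j}-\E X_{t,i}\le2V$. This is the class of \citet{gm26}, and all our lower bounds are proved within it.

Our upper bounds allow more. In an \emph{$(\epsilon,u)$-environment}, the law of $X_t$ may depend on the whole past $\mathcal F_{t-1}$, and its coordinates may be dependent. We require only that $\E[|X_{t,i}|^p\mid\mathcal F_{t-1}]\le u$ and that, given the past, $X_t$ is independent of the learner's random draws in round $t$. Additive measurement noise on $Y_t$ is covered, since it can be added to every coordinate.

\paragraph{Earlier Work on $(\epsilon,u)$-adaptivity.}
For $m=1$, \citet{ashutosh} ruled out logarithmic regret without tail information, and \citet{genalti24} ruled out the oracle rate. This led to the open problem of \citet{gm25}, whose assumption-free part was settled by \citet{gm26}. The known ways of recovering oracle rates restrict the reward laws. They use a sign condition on the tail of the best arm \citep{huang,genalti24,chen} or symmetry \citep{tamas}. \citet{do} characterize, through a visibility condition, the best-arm laws that permit the gap-dependent oracle rate.

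When the whole vector $X_t$ is observed, adaptation is free \citep{moulin,shibukawa}. In heavy-tailed linear bandits as studied by \citet{zhao}, the parameters are known and only the \emph{mean} payoff is linear in the action. Here the realized payoff is linear, and we rely on this.

\begin{quote}
\emph{We keep scalar feedback and leave the reward laws unrestricted. How finely must the stake be divisible for adaptation to become free, and what must then be paid on a fixed instance?}
\end{quote}

\section{Regret Rates with Divisible Stakes}

One might suspect that well-chosen weights let the learner read all the arms from one real number. That would make the problem one of full information, where the regret grows only logarithmically in $K$. Our first result excludes this.

\begin{theorem}[Divisibility does not help an informed learner]\label{thm:known}
For all $m\in\mathbb N\cup\{\infty\}$, $\epsilon\in(0,1]$ and $u>0$, every strategy, even one that knows $(\epsilon,u)$, satisfies
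\[
\sup_{\nu\in\mathcal H_{\epsilon,u}}R_T(\nu)\ge\frac{VK^\rho T^{1/p}}{23\sqrt{\log(eK)}}.
\]
\end{theorem}

The usual two-point reward laws cannot prove this, because generic weights do reveal all of their values. We use laws with jumps at every scale instead.

To measure a strategy that does not know $u$, we use the normalized profile of \citet{gm26}.

\begin{definition}[Distribution-free profile]
For a strategy $\pi$ and $\epsilon\in(0,1]$, let
\[
\Phi^\pi_\epsilon=\sup_{u>0}\ \sup_{\nu\in\mathcal H_{\epsilon,u}}u^{-1/p}R^\pi_T(\nu).
\]
\end{definition}

The strategy is the same for all $u$. The oracle rate corresponds to $\Phi^\pi_\epsilon=\Ot(K^\rho T^{1/p})$.

\section{Lower Bounds: \textit{What small stakes cannot buy}}

Consider a strategy that holds an apparently poor arm in about $n$ rounds. It pays at least $n/m$ for each such arm, and it misses rewards of probability much below $1/n$. The next theorem says that this single number constrains the whole profile.

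\begin{theorem}[Distribution-free frontier]\label{thm:lbfree}
There is a numerical constant $c>0$ with the following property. For every $m\in\mathbb N\cup\{\infty\}$ and every strategy $\pi$, there is $n\in[1,T/K]$ such that
\[
\Phi_\epsilon^\pi\ge\frac{c}{\sqrt{\log(eK)}}\Big(\frac{Kn}m+Tn^{-\rho}\Big)\qquad\text{for all }\epsilon\in(0,1].
\]
\end{theorem}

The proof combines Theorem~\ref{thm:known} with the rare-reward alternatives of \citet{hadiji} and \citet{gm26}.

\paragraph{A Second Obstruction.}
For $m=\infty$, holding an arm can be arbitrarily cheap, but it is useful only if a rare reward would be noticed. A reward of size $n$ and probability $1/n$, held at stake $w$, moves the payoff by $wn$. If the best arm has tail index $r$, its own outliers over $n$ rounds reach $n^{1/r}$. The total stake $wn$ must therefore be at least of that order.

For $r>1$, let $\nu^{(r)}$ be the following instance. Arm $1$ pays $1+\xi$, where $\xi$ has density $\varphi(y)=\frac r2(1+|y|)^{-1-r}$. All other arms pay $0$.

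\begin{theorem}[Distribution-dependent frontier]\label{thm:lbdep}
Fix $\epsilon\in(0,1]$ and $r>1+\epsilon$. There are $c,n_0>0$, depending only on $(\epsilon,r)$, such that for every $m\in\mathbb N\cup\{\infty\}$, every $n\in[n_0,T/K]$ and every strategy with $\Phi_\epsilon^\pi\le Tn^{-\rho}$,
\[
R_T^\pi(\nu^{(r)})\ge c\Big(\frac{Kn}m+\min\{n,\,Kn^{1/r}\}\Big).
\]
\end{theorem}

For $m=1$, the first term gives the trade-off of \citet{gm26}. The second term remains however finely the stake is divided.

\section{Side Bets Suffice for $(\epsilon,u)$-adaptivity}

Algorithm~\ref{alg} never holds more than two arms at a time. It uses the following quantities. Let $\delta$ be the smallest multiple of $1/m$ that is at least $1/T$, with $\delta=1/T$ if $m=\infty$. Define a \emph{ladder} of stakes and three constants by
\begin{equation}\label{eq:param}
\mathcal A=\{2^k\delta:\ k\ge0,\ 2^k\delta<1\}\cup\{1\},\qquad \ell=|\mathcal A|,\qquad \kappa=72\ell,\qquad \gamma=\frac{n\delta}T.
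\end{equation}
Then $\delta\le1/m+1/T$, $\ell\le2+\log_2T$ and $T^{-2}\le\gamma\le1/K$. Let $\clip(z;\tau)$ be the projection of $z$ onto $[-\tau,\tau]$.

\begin{algorithm}[t]
\caption{\alg}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $K$, $T$, $m$, and a real number $n\in[1,T/K]$.
\STATE Define $\mathcal A,\ell,\kappa,\gamma$ by \eqref{eq:param}. Set $G_{0,i}=0$ and $\tau_{1,i}=0$ for all $i$.
\FOR{$t=1,\dots,T$}
\STATE Let $x_t$ maximize $\langle G_{t-1},x\rangle+\kappa\sum_i\tau_{t,i}\log x_i$ over $\{x\in\mathcal W_\infty:\min_ix_i\ge\gamma\}$, with a fixed rule for ties.
\STATE Set $z_t=b_t=0\in\mathbb R^K$. Draw a \emph{host} $J_t\sim x_t$ and, independently, toss a fair coin.
\IF{heads (a \emph{plain round})}
\STATE Play $e_{J_t}$. For all $i$, set $z_{t,i}=(\ind\{J_t=i\}-x_{t,i})Y_t$ and $b_{t,i}=2\clip(z_{t,i};\tau_{t,i})$.
\ELSE
\STATE Draw a rung $a$ uniformly from $\mathcal A$. Let $a_i$ be the least rung that is at least $\max\{a,\min\{1,Kx_{t,i}\}\}$.
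\STATE Independently of $J_t$, let $I_t=i$ with probability $x_{t,i}/(2a_i)$, and $I_t=\emptyset$ with the remaining probability.
\STATE If $I_t=\emptyset$, play $e_{J_t}$. If $I_t=i$, play the \emph{side bet} $(1-a_i)e_{J_t}+a_ie_i$.
\STATE If $I_t=i$ and $|Y_t|>\tau_{t,i}$ (an \emph{alarm} for arm $i$), set $z_{t,i}=Y_t$ and $b_{t,i}=\kappa\tau_{t,i}/2$.
\ENDIF
\STATE For all $i$, set $G_{t,i}=G_{t-1,i}+b_{t,i}/x_{t,i}$ and $\tau_{t+1,i}=(\tau_{t,i}^2+z_{t,i}^2)^{1/2}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Plain Rounds.}
These rounds run follow-the-regularized-leader with a log-barrier. Their ingredients are known. The centered observations and arm-specific learning rates follow \citet{ito}; see also \citet{wei}. Clipping at the scale seen so far follows \citet{cutkosky}, and \citet{chen} combine a log-barrier with adaptive clipping under heavy tails. The difficulty is that clipping biases the estimate of the best arm. \citet{chen} assume that this bias has a favorable sign. \citet{zhao} cancel it with a bonus computed from $(\epsilon,u)$.

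\paragraph{Side Bets.}
Our new ingredient is a bonus that \emph{measures} the bias. Suppose that arm $i$ pays $M\gg\tau_i$ in the current round. A stake of order $\tau_i/M$ then triggers an alarm. The stake $a$ is placed with probability of order $x_i/(\ell a)$, so the alarm has probability of order at least
\[
\frac{x_i}{\ell}\cdot\frac{M}{\tau_i},
\]
which is \emph{linear in $M$}. A fixed bonus of order $\ell\tau_i/x_i$ per alarm thus repays the clipped reward in expectation. The learner never needs to find out $M$, or which arm caused the alarm. The argument fails only when $M$ is so large that even the smallest stakes trigger an alarm, and such rewards are noticed quickly.

Alarms are cheap. Each one multiplies $\tau_i$ by at least $\sqrt2$, so their total cost is of the order of the final threshold, up to logarithms. A side bet without an alarm changes no estimate. This is why the noise of the host does not accumulate, and only its largest value matters.

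\paragraph{Regret Guarantees.}
Let $\Lambda=\ell\log(eT)$. This is $\mathcal O(\log^2T)$ in general and equals $\log(eT)$ for $m=1$. Below, $C$ is a numerical constant.

\begin{theorem}[Distribution-free regret of \alg]\label{thm:ubfree}
For all $m\in\mathbb N\cup\{\infty\}$, $n\in[1,T/K]$, $\epsilon\in(0,1]$ and $u>0$, and in every $(\epsilon,u)$-environment,
\[
R_T\le V\Big(\frac{2Kn}m+C\Lambda\,Tn^{-\rho}\Big).
\]
\end{theorem}

\begin{theorem}[Distribution-dependent regret of \alg]\label{thm:ubdep}
Let $n=T/K$. Consider an $(\epsilon,u)$-environment with i.i.d.\ vectors $X_t$ and a unique best arm $*$. Suppose that $\E|X_{t,*}|^r\le v^r$ for some $r\ge1$, and let $\Delta_{\min}=\min_{i\ne*}\Delta_i$. Then
\[
R_T\le(C\Lambda)^{1/\rho}\,K\Big(\frac u{\Delta_{\min}}\Big)^{1/\epsilon}+C\Lambda\,vK\Big(\frac TK\Big)^{1/r}+\frac{2T}{Km}\sum_i\Delta_i .
\]
If every arm satisfies $\E|X_{t,i}|^r\le v^r$, then $K(u/\Delta_{\min})^{1/\epsilon}$ can be replaced by $\sum_{i\ne*}(u/\Delta_i)^{1/\epsilon}$.
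\end{theorem}

The algorithm uses none of $\epsilon$, $u$, $r$ and $v$.

\section{Characterizing the Price of Adaptivity}

\paragraph{The Worst Case.}
By Theorems~\ref{thm:lbfree} and~\ref{thm:ubfree}, every strategy is matched by \alg{} for some $n$, at all $\epsilon$ simultaneously and up to logarithmic factors. The two terms $Kn/m$ and $Tn^{-\rho}$ are equal at $n=(mT/K)^{1/(1+\rho)}$. This value is at least $T/K$ exactly when $m\ge(T/K)^\rho$. Since $\rho\le1/2$, we obtain the following.

\begin{corollary}[Price of adaptivity with $m$ lots]\label{cor:price}
For every $\epsilon\in(0,1]$ and $m\in\mathbb N\cup\{\infty\}$,
\[
\inf_\pi\Phi_\epsilon^\pi=\widetilde\Theta\Big(K^{\frac{\epsilon}{1+\epsilon}}T^{\frac1{1+\epsilon}}+(K/m)^{\frac{\epsilon}{1+2\epsilon}}T^{\frac{1+\epsilon}{1+2\epsilon}}\Big).
\]
If $m\ge\sqrt{T/K}$, then \alg{} with $n=T/K$ has regret $\mathcal O(VK^\rho T^{1/p}\log^2T)$ in every $(\epsilon,u)$-environment, for all $(\epsilon,u)$ at once.
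\end{corollary}

At the other end, $m=1$ and $n=(T/K)^{2/3}$ give the distribution-free bound that \citet{gm26} obtain when both parameters are unknown.

\paragraph{Fixed Instances.}
Fix $K$ and let $T$ grow. A strategy with the oracle rate satisfies the hypothesis of Theorem~\ref{thm:lbdep} with $n$ equal to $T/K$ divided by a power of $\log T$. For a matching upper bound on $\nu^{(r)}$, apply Theorem~\ref{thm:ubdep} at the order $r-1/\log T$, where $v=\mathcal O(\log T)$. For a sub-exponential best arm, apply it at the order $\log(eT)$, where again $v=\mathcal O(\log T)$. This proves the next statement.

\begin{corollary}[Having it both ways]\label{cor:both}
Let $m=\infty$ and $n=T/K$, so that \alg{} has the oracle rate for all $(\epsilon,u)$.
\begin{enumerate}
\item On every fixed $\nu\in\mathcal H_{\epsilon,u}$ whose best arm is unique and sub-exponential, its regret is $\mathcal O((\log T)^{2/\rho})$.
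\item On $\nu^{(r)}$ with $r>1+\epsilon$, its regret is $\Ot(T^{1/r})$. Every strategy with $\Phi_\epsilon^\pi=\Ot(T^{1/p})$ has regret $\widetilde\Omega(T^{1/r})$ there.
\end{enumerate}
\end{corollary}

In the first item, the suboptimal arms may have infinite variance. Table~\ref{tab} shows the transition under finite variance. Up to $\sqrt T$ lots, further division improves the worst case. Beyond that point, it improves only the regret on fixed instances.

\begin{table}[t]
\centering\small
\caption{Tight rates for $\epsilon=1$ and fixed $K$, up to logarithms. The last column is the least regret on $\nu^{(r)}$, $r>2$, among strategies that attain the middle column.}\label{tab}
\begin{tabular}{lcc}
\toprule
Number of lots & Best profile $\Phi_1$ & Regret on $\nu^{(r)}$\\
\midrule
$m=1$ & $T^{2/3}$ & $T^{2/3}$\\
$m=T^{\theta}$, $0\le\theta\le1/2$ & $T^{(2-\theta)/3}$ & $T^{(2-\theta)/3}$\\
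$m=T^{\theta}$, $\theta\ge1/2$ & $T^{1/2}$ & $T^{1-\theta}+T^{1/r}$\\
$m=\infty$ & $T^{1/2}$ & $T^{1/r}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{The Rest of the Frontier.}
A learner may give up the oracle rate in order to pay less on instances with a heavy-tailed best arm.

\begin{proposition}\label{prop:frontier}
Let $m=\infty$, and fix $K$ and $\alpha\in(0,1)$. One strategy has $\Phi^\pi_\epsilon=\Ot(T^{1-\alpha\rho})$ for all $\epsilon$, and regret $\Ot(T^{\alpha/r})$ on every fixed $\nu\in\mathcal H_{\epsilon,u}$ whose best arm is unique and has a finite moment of order $r\ge1+\epsilon$.
\end{proposition}

Theorem~\ref{thm:lbdep}, applied with tail indices just above $r$, shows that the exponent $\alpha/r$ cannot be lowered. Write $R$ for the regret on such a fixed instance. At the level of exponents, the frontier $\Phi_\epsilon R^{\rho}\approx T$ of \citet{gm26} becomes $\Phi_\epsilon R^{r\rho}\approx T$.

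\section{Conclusions and Future Directions}

The price of unknown heavy tails depends on the smallest stake that the learner can place. We determined this dependence up to logarithmic factors. The worst-case price vanishes at $\sqrt{T/K}$ lots. With full divisibility, what remains on a fixed instance is the cost of making a side bet visible above the outliers of the best arm.

The model requires that a fraction of the stake earn that fraction of one realized reward, as a position in an asset does. Sending a fraction of independent users to an arm changes how often its reward is drawn, and is not covered. We have not optimized the logarithmic factors. It would be interesting to know whether they can be removed from Corollary~\ref{cor:price}, and to find the smallest power of $\log T$ in Corollary~\ref{cor:both}.

\appendix

\section{Proofs of the Lower Bounds}

Let $\Prob_0$ and $\Prob_j$ be the laws of the observed history under two stochastic instances. Let $k_j(w)$ be the KL divergence from the law of $\langle w,X\rangle$ under the first to its law under the second. We use the chain rule
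\[
\KL(\Prob_0,\Prob_j)=\E_0\sum_{t\le T}k_j(W_t).
\]
Let $\overline W_i=\frac1T\sum_tW_{t,i}\in[0,1]$. By Pinsker's inequality,
\[
|\E_0\overline W_i-\E_j\overline W_i|\le\mathrm{TV}(\Prob_0,\Prob_j)\le\sqrt{\KL(\Prob_0,\Prob_j)/2}.
\]

\subsection{Proof of Theorem~\ref{thm:known}}

We use the standard formula for the KL divergence between Poisson processes with intensities $\lambda\le\lambda'$:
\begin{equation}\label{eq:poisson}
\KL(\Pi_\lambda,\Pi_{\lambda'})=\int\Big(\lambda\log\frac\lambda{\lambda'}-\lambda+\lambda'\Big)\le\int\frac{(\lambda'-\lambda)^2}{2\lambda}.
\end{equation}
The inequality is $s-\log(1+s)\le s^2/2$ for $s\ge0$.

Let $h_K=\sum_{k\le K}1/k\le\log(eK)$ and $\beta=K/(2Th_K)\le1/3$. Under $\Prob_0$, each reward is the sum of the points of an independent Poisson process on $(0,1]$ with intensity $\beta/y$. Under $\Prob_j$, the intensity of arm $j$ is changed to $\beta/y+\beta$.

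An unchanged arm has mean $\beta$ and variance $\beta/2$. The changed arm has mean $3\beta/2$ and variance $5\beta/6$. By log-convexity of moments, every arm satisfies $\E X^p\le\max\{\E X,\E X^2\}\le2\beta$.

Fix $w\in\mathcal W_\infty$. Under $\Prob_0$, the payoff $\langle w,X\rangle$ is the sum of the points of a Poisson process with intensity
\[
\lambda_w(y)=\frac\beta y\,\big|\{i:w_i\ge y\}\big|.
\]
If $w_j=0$, then $k_j(w)=0$. Otherwise, $\Prob_j$ adds the intensity $\beta/w_j$ on $(0,w_j]$. Sort the weights in decreasing order, and suppose that $w_j$ is in position $k$. Then $\lambda_w(y)\ge\beta k/y$ on $(0,w_j]$. Data processing and \eqref{eq:poisson} give
\[
k_j(w)\le\int_0^{w_j}\frac{\beta^2}{w_j^2}\cdot\frac{y}{2\beta k}\,dy=\frac\beta{4k}.
\]
Hence $\sum_j\KL(\Prob_0,\Prob_j)\le T\beta h_K/4=K/8$. By the inequalities of Pinsker and Jensen,
\[
\frac1K\sum_j\E_j\overline W_j\le\frac1K+\frac14\le\frac34.
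\]
For some $j$, the regret under $\Prob_j$ is therefore at least $(\beta/2)(T/4)$.

The argument is unchanged if all rewards are multiplied by $(u/(2\beta))^{1/p}$. The instances then lie in $\mathcal H_{\epsilon,u}$, and the regret is at least $V\beta^\rho T/16$. Since $\rho\le1/2$ and $16\sqrt2\le23$, the claim follows.\qed

\subsection{Proof of Theorem~\ref{thm:lbfree}}

For $m=\infty$, take $n=T/K$ and use Theorem~\ref{thm:known}. Now let $m$ be finite.

Under $\Prob_0$, arm $1$ always pays $1$ and the other arms always pay $0$. Let $L$ be the regret on this instance, so that $\Phi_\epsilon^\pi\ge L$ for all $\epsilon$. Some arm $j\ne1$ receives an expected total stake of at most $L/(K-1)\le2L/K$. A positive stake is at least $1/m$. So the expected number of rounds with $W_{t,j}>0$ is at most $n'=2mL/K$. Set
\[
n=\min\{\max\{n',1\},\,T/K\},
\]
which does not depend on $\epsilon$.

We first show that
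\begin{equation}\label{eq:second}
\Phi^\pi_\epsilon\ge\frac{Tn^{-\rho}}{23\sqrt{\log(eK)}}.
\end{equation}
If $n=T/K$, this is Theorem~\ref{thm:known}. Otherwise $n'\le n\le T/2$. Let $\beta=1/(8n)$. Under $\Prob_j$, let arm $j$ pay $2/\beta$ with probability $\beta$, and $0$ otherwise. This instance has $V=2\beta^{-\rho}$, and every arm other than $j$ has gap at least $1$.

Couple the two runs. They agree until the large reward occurs in a round with $W_{t,j}>0$, so $\mathrm{TV}(\Prob_0,\Prob_j)\le\beta n'\le1/8$. Since $\E_0\overline W_j\le n'/T\le1/2$, we get $\E_j\overline W_j\le5/8$. The regret under $\Prob_j$ is thus at least $3T/8$, and $\Phi_\epsilon^\pi\ge\frac3{16}T\beta^\rho\ge Tn^{-\rho}/16$. This proves \eqref{eq:second}.

It remains to bound $Kn/m$. If $n\le n'$, then $Kn/m\le2L\le2\Phi^\pi_\epsilon$. If $n>n'$, then $n=1$ and $Kn/m\le T=Tn^{-\rho}$, so \eqref{eq:second} applies.\qed

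\subsection{Proof of Theorem~\ref{thm:lbdep}}

Here $C_r$ denotes constants that depend only on $r$. Let $U$ be uniform on $[1,2]$ and independent of $\xi$.

\paragraph{Step 1: the tail of $\xi$ masks a shift.}
For $a>0$, let $\varphi_a$ be the density of $\xi+aU$. We claim that
\begin{equation}\label{eq:chi}
\int\frac{(\varphi_a-\varphi)^2}{\varphi}\le\sup_y\frac{\varphi_a(y)}{\varphi(y)}-1\le C_r\max\{a,a^r\}.
\end{equation}
The first inequality holds because the left side equals $\int\varphi_a^2/\varphi-1$. For the second there are three cases.
\begin{itemize}
\item If $a\le1$, then $\varphi(y-s)/\varphi(y)\le(1+s)^{1+r}\le1+C_ra$ for all $s\in[0,2a]$.
\item If $a>1$ and $|y|>4a$, then $1+|y-s|\ge(1+|y|)/2$ for all $s\in[0,2a]$, so the ratio is at most $2^{1+r}$.
\item If $a>1$ and $|y|\le4a$, then $\varphi_a(y)\le1/a$ and $\varphi(y)\ge\frac r2(5a)^{-1-r}$, so the ratio is at most $C_ra^r$.
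\end{itemize}

\paragraph{Step 2: the alternatives.}
Let $C_0=\max\{4,(\E|1+\xi|^p)^{1/p}\}$, which is finite because $r>p$. Set $n_0=2(4C_0)^{1/\rho}$ and $\beta=(4C_0)^{1/\rho}/n\le1/2$. Let $\Prob_0$ correspond to $\nu^{(r)}$, with regret $L=\E_0\sum_t(1-W_{t,1})$. Since $Kn/m+n\le2T$, we may assume that $L\le T/2$, that is, $\E_0\overline W_1\ge1/2$.

For $j\ne1$, obtain $\Prob_j$ by letting arm $j$ pay $2U/\beta$ with probability $\beta$, and $0$ otherwise. Its mean is $3$, and the instance has $V\le C_0\beta^{-\rho}$. By hypothesis, its regret is at most $C_0\beta^{-\rho}Tn^{-\rho}=T/4$. Arm $1$ has gap $2$, so $\E_j\overline W_1\le1/8$. Pinsker's inequality gives
\begin{equation}\label{eq:needinfo}
\KL(\Prob_0,\Prob_j)\ge2(3/8)^2\ge1/4\qquad\text{for every }j\ne1.
\end{equation}

\paragraph{Step 3: information per unit of regret.}
Under $\Prob_j$, the law of $\langle w,X\rangle$ is a mixture that gives weight $1-\beta$ to its law under $\Prob_0$. Hence
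\begin{equation}\label{eq:crude}
k_j(w)\le\ind\{w_j>0\}\log\frac1{1-\beta}\le2\beta\,\ind\{w_j>0\}.
\end{equation}
For finite $m$ and $w\in\mathcal W_m$, this gives $\sum_{j\ne1}k_j(w)\le2\beta m(1-w_1)$.

Next suppose that $w_1\ge1/2$ and $w_j>0$, and put $a=2w_j/(\beta w_1)\le4w_j/\beta$. The variable $\langle w,X\rangle/w_1-1$ has density $\varphi$ under $\Prob_0$, and density $(1-\beta)\varphi+\beta\varphi_a$ under $\Prob_j$. Bounding KL by the $\chi^2$ divergence and using \eqref{eq:chi},
\[
k_j(w)\le\int\frac{\beta^2(\varphi_a-\varphi)^2}{(1-\beta)\varphi}\le C_r\beta^2\max\{a,a^r\}.
\]
For $a\le1$, this is at most $C_r\beta w_j$. For $a>1$, a weighted geometric mean with \eqref{eq:crude} gives
\[
k_j(w)\le(2\beta)^{1-1/r}(C_r\beta^2a^r)^{1/r}\le C_r\beta^{1/r}w_j.
\]
If instead $w_1<1/2$, then \eqref{eq:crude} gives $\sum_{j\ne1}k_j(w)\le4K\beta(1-w_1)$. For every $w$, therefore,
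\[
\sum_{j\ne1}k_j(w)\le C_r(\beta^{1/r}+K\beta)(1-w_1).
\]
The chain rule and \eqref{eq:needinfo} now yield
\[
\frac{K-1}4\le C_r\,L\,\min\{\beta m,\ \beta^{1/r}+K\beta\}.
\]
Since $\beta=(4C_0)^{1/\rho}/n$, this is the claim.\qed

\section{Proofs of the Regret Upper Bounds of \alg}

Fix an $(\epsilon,u)$-environment and any arm $*$. Let $\E_t$ denote expectation given $\mathcal F_{t-1}$ and $X_t$, that is, over the learner's draws in round $t$.

The algorithm is well defined, because $\sum_ix_{t,i}/(2a_i)\le\frac12\sum_i\max\{x_{t,i},1/K\}\le1$. Its actions lie in $\mathcal W_m$. Given tails and the rung, the mean action is $x_t+\sum_i\frac{x_{t,i}}{2a_i}a_i(e_i-x_t)=x_t$. Hence $\E_tW_t=x_t$. Write
\[
N_i=\E\sum_tW_{t,i}=\E\sum_tx_{t,i},\qquad N=\sum_{i\ne*}N_i,\qquad \Sigma=\sum_i\tau_{T+1,i}.
\]
Both theorems follow from one inequality.

\begin{lemma}\label{lem:master}
Let $S\ni*$ be a set of arms and let $r\ge1$. Suppose that $\E[|X_{t,i}|^r\mid\mathcal F_{t-1}]\le v^r$ for all $t$ and all $i\in S$. Then
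\[
\E\sum_t(X_{t,*}-Y_t)\le\gamma\,\E\sum_{t,i}(X_{t,*}-X_{t,i})+C\Lambda\Big(vTn^{\frac1r-1}+V\sum_{i\ne*}N_i^{1/p}+VK^\rho\Big(\sum_{i\notin S}N_i\Big)^{1/p}\Big).
\]
\end{lemma}

We first isolate the property of the ladder that the proof needs. It shows that the host cannot conceal a large reward by cancelling it.

\begin{lemma}[Ladder lemma]\label{lem:ladder}
Let $\underline a\in\mathcal A$ and $\mathcal B=\{a\in\mathcal A:a\ge\underline a\}$. Let $\tau\ge0$, and let $y:\mathbb R\to\mathbb R$ be affine with $y(1)>\tau$. Then some $a\in\mathcal B$ has $|y(a)|>\tau$ and satisfies at least one of the following:
\begin{enumerate}
\item[(i)] $y(1)\le9\tau/a$;
\item[(ii)] $a\le2\underline a$ and $y(1)\le3T|y(a)|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consecutive rungs have ratio exactly $2$, except that the top ratio may be smaller. If $|\mathcal B|\le2$, then $a=1$ satisfies (ii). So let $|\mathcal B|\ge3$, in which case $\underline a$ and $2\underline a$ are its two lowest rungs. Since $y$ is affine, for every $a'\in(0,1/2]$,
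\begin{equation}\label{eq:affine}
y(1)\le(1+2/a')\max\{|y(a')|,|y(2a')|\}.
\end{equation}
If $\max\{|y(\underline a)|,|y(2\underline a)|\}>\tau$, the maximizing rung satisfies (ii), by \eqref{eq:affine} and $\underline a\ge1/T$. Otherwise, let $a$ be the least rung of $\mathcal B$ with $|y(a)|>\tau$. It exists because $y(1)>\tau$. Its two predecessors lie in $\mathcal B$ and have the form $a',2a'$ with $a\le4a'$. Then \eqref{eq:affine} gives $y(1)\le(1+8/a)\tau\le9\tau/a$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:master}}

Let $d_{t,i}=\tau_{t+1,i}-\tau_{t,i}$. Call $t$ a \emph{crossing} for arm $i$ if $|z_{t,i}|>\tau_{t,i}$. Every alarm is a crossing. Dropping indices, the update of $\tau$ gives
\begin{equation}\label{eq:incr}
(|z|-\tau)_+\le d,\qquad \clip(z;\tau)^2\le\tfrac52\tau d.
\end{equation}
At a crossing, it also gives
\begin{equation}\label{eq:cross}
\sqrt2\,\tau\le\tau+d\le\sqrt2\,|z|,\qquad \tau\le\tfrac52d.
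\end{equation}

\paragraph{Step 1: regret for the estimated rewards.}
Let $\widehat g_{t,i}=b_{t,i}/x_{t,i}$ and $x^\circ=\gamma\ind+(1-K\gamma)e_*$, where $\ind$ is the all-ones vector. Let $F_t$ be the objective maximized in round $t$, and let $\psi(s)=s-1-\log s$.

The thresholds do not decrease and $\log x_i\le0$, so $F_{t+1}(x)\le F_t(x)+\langle\widehat g_t,x\rangle$. For feasible $x$, put $s_i=x_i/x_{t,i}$. First-order optimality of $x_t$ then gives
\[
F_{t+1}(x)\le F_t(x_t)+\langle\widehat g_t,x_t\rangle+\sum_i\big(b_{t,i}(s_i-1)-\kappa\tau_{t,i}\psi(s_i)\big).
\]
We always have $|b_{t,i}|\le\kappa\tau_{t,i}/2$, so a term with $\tau_{t,i}=0$ vanishes. For $\lambda>0$ and $|b|\le\lambda/2$,
\[
\sup_{s>0}\{b(s-1)-\lambda\psi(s)\}=-b-\lambda\log(1-b/\lambda)\le b^2/\lambda.
\]
In a plain round, $b^2/(\kappa\tau)\le10d/\kappa$ by \eqref{eq:incr}. At an alarm, $b^2/(\kappa\tau)=\kappa\tau/4\le\kappa d$ by \eqref{eq:cross}. So the $i$th term is always at most $\kappa d_{t,i}$.

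Take $x=x_{t+1}$ for $t<T$ and $x=x^\circ$ for $t=T$, and sum over $t$. We have $F_1=0$ and $F_{T+1}(x^\circ)\ge\langle G_T,x^\circ\rangle-\kappa\Sigma\log(1/\gamma)$. Since $\gamma\ge T^{-2}$,
\begin{equation}\label{eq:ftrl}
\sum_t\langle\widehat g_t,x^\circ-x_t\rangle\le\kappa(2\log T+1)\Sigma.
\end{equation}

\paragraph{Step 2: only the bias of arm $*$ matters.}
Let $\widetilde g_{t,i}=2z_{t,i}/x_{t,i}$ in plain rounds, and $\widetilde g_{t,i}=0$ otherwise. Then $\E_t\widetilde g_{t,i}=X_{t,i}-\langle x_t,X_t\rangle$, and hence $\E_t\langle\widetilde g_t,x^\circ-x_t\rangle=\langle X_t,x^\circ-x_t\rangle$.

Let $\eta_t=\widetilde g_t-\widehat g_t$. The quantity $x_{t,i}|\eta_{t,i}|$ equals $2(|z_{t,i}|-\tau_{t,i})_+$ in a plain round, $\kappa\tau_{t,i}/2$ at an alarm for $i$, and $0$ otherwise. By \eqref{eq:incr} and \eqref{eq:cross}, it is at most $2\kappa d_{t,i}$. Since $|\gamma-x_{t,i}|\le x_{t,i}$,
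\[
\langle\eta_t,x^\circ-x_t\rangle\le(1-K\gamma)\eta_{t,*}+2\kappa\sum_id_{t,i}.
\]
Also $\langle X_t,e_*-x^\circ\rangle=\gamma\sum_i(X_{t,*}-X_{t,i})$. Together with \eqref{eq:ftrl}, these give
\begin{equation}\label{eq:decomp}
\E\sum_t(X_{t,*}-Y_t)\le\gamma\,\E\sum_{t,i}(X_{t,*}-X_{t,i})+\kappa(2\log T+3)\,\E\Sigma+\E\sum_t(\E_t\eta_{t,*})_+ .
\end{equation}

\paragraph{Step 3: the bonus repays the bias.}
Fix $t$. Abbreviate $x=x_{t,*}$, $\tau=\tau_{t,*}$ and $X_j=X_{t,j}$. Let $\underline a$ be the least rung that is at least $\min\{1,Kx\}$, so that $\underline a\le\max\{\delta,2Kx\}$. Let $\mathcal B=\{a\in\mathcal A:a\ge\underline a\}$ and $y_j(a)=(1-a)X_j+aX_*$.

For $a\in\mathcal B$, let $E_a$ be the event that the coin shows tails, the rung drawn is $a$, and $I_t=*$. These events are disjoint and independent of the host, and $E_a$ has probability
\[
q(a)=\frac{x}{4\ell a}.
\]
On $E_a$ we have $Y_t=y_{J_t}(a)$, and an alarm adds $36\ell\tau/x$ to $\widehat g_{t,*}$. Note that $q(a)\cdot36\ell\tau/x=9\tau/a$.

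In a plain round with host $*$, we have $\eta_{t,*}\le(2/x)X_*\ind\{X_*>\tau\}$. In a plain round with host $j\ne*$, we have $\eta_{t,*}\le2|X_j|\ind\{x|X_j|>\tau\}$. In every other round, $\eta_{t,*}\le0$. Therefore
\begin{equation}\label{eq:bias}
\E_t\eta_{t,*}\le\sum_jx_{t,j}\Big[X_*\ind\{X_*>\tau\}-\sum_{a\in\mathcal B}\frac{9\tau}a\ind\{|y_j(a)|>\tau\}\Big]+\sum_{j\ne*}x_{t,j}|X_j|\ind\{x|X_j|>\tau\}.
\end{equation}

Call the host $j$ \emph{exceptional} if its bracket is positive. In that case $y_j(1)=X_*>\tau$, and no rung with $|y_j(a)|>\tau$ satisfies item (i) of Lemma~\ref{lem:ladder}. So some rung with $|y_j(a)|>\tau$ satisfies (ii). Let $a(j)$ be the least one. Since $x\ge\gamma=n\delta/T$ and $K\le T/n$,
\[
\frac1{q(a(j))}\le\frac{8\ell\,\underline a}{x}\le8\ell\max\Big\{\frac Tn,2K\Big\}\le H,\qquad\text{where }H=\frac{16\ell T}n.
\]
Define two nonnegative variables:
\begin{itemize}
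\item $D_t'=X_*/q(a(J_t))$ if $J_t$ is exceptional and $E_{a(J_t)}$ occurs, and $D'_t=0$ otherwise;
\item $D_t''=2|X_{J_t}|$ if the round is plain, $J_t\ne*$ and $x|X_{J_t}|>\tau$, and $D''_t=0$ otherwise.
\end{itemize}
Let $D_t=D_t'+D_t''$. A positive bracket is at most $X_*$, so \eqref{eq:bias} gives $(\E_t\eta_{t,*})_+\le\E_tD_t$.

\paragraph{Step 4: the remaining bias occurs in few rounds.}
Whenever $D_t>0$, round $t$ is a crossing for arm $*$, and
\[
D_t\le P|z_{t,*}|,\qquad\text{where }P=48\ell T^2.
\]
Indeed, $D'_t\le3TH|z_{t,*}|$ by item (ii), and $D_t''\le2|z_{t,*}|/\gamma$.

By \eqref{eq:cross}, a crossing $t$ that is followed by $s$ further crossings for arm $*$ satisfies $|z_{t,*}|\le\tau_{t+1,*}\le2^{-s/2}\tau_{T+1,*}$. Let $k=\lceil2\log_2P\rceil\le C\log(eT)$. Treating the last $k$ crossings separately, we get, on every sample path,
\[
\sum_tD_t\le k\max_tD_t+P\sum_{s\ge k}2^{-s/2}\tau_{T+1,*}\le k\max_tD_t+4\Sigma.
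\]
We bound the maximum by moments. Since $\E_t(D'_t)^r\le H^{r-1}|X_{t,*}|^r$,
\[
\E\max_tD_t'\le(TH^{r-1}v^r)^{1/r}\le16\ell\,vTn^{\frac1r-1}.
\]
Since $\E\sum_t(D_t'')^p\le2^puN$, we also have $\E\max_tD_t''\le2VN^{1/p}$. Finally, $N^{1/p}\le\sum_{i\ne*}N_i^{1/p}$. Hence
\begin{equation}\label{eq:resid}
\E\sum_t(\E_t\eta_{t,*})_+\le C\Lambda\Big(vTn^{\frac1r-1}+V\sum_{i\ne*}N_i^{1/p}\Big)+4\,\E\Sigma.
\end{equation}

\paragraph{Step 5: the final thresholds.}
If $t$ is the last alarm for arm $i$, then by \eqref{eq:cross} all its alarms together contribute at most $\tau_{t+1,i}^2\le2Y_t^2$ to $\tau_{T+1,i}^2$. Since $p\le2$,
\[
\tau_{T+1,i}\le\Big(\sum_{t\text{ plain}}|z_{t,i}|^p\Big)^{1/p}+\sqrt2\max_{t:I_t=i}|Y_t|,
\]
where an empty maximum is $0$. For the first term,
\[
\E\sum_{t\text{ plain}}|z_{t,i}|^p\le\frac u2\,\E\sum_t\big(x_{t,i}(1-x_{t,i})^p+(1-x_{t,i})x_{t,i}^p\big)\le u\,\E\sum_tx_{t,i}(1-x_{t,i}).
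\]
This is at most $uN_i$ for $i\ne*$, and at most $uN$ for $i=*$. By Jensen's inequality, the first terms sum in expectation to at most $2V\sum_{i\ne*}N_i^{1/p}$.

For the second term, write $Y_t=Y_t'+Y_t''$ with $Y_t'=\sum_{i\in S}W_{t,i}X_{t,i}$. By convexity,
\[
|Y_t'|^r\le\sum_{i\in S}W_{t,i}|X_{t,i}|^r,\qquad |Y_t''|^p\le\sum_{i\notin S}W_{t,i}|X_{t,i}|^p.
\]
The sets $\{t:I_t=i\}$ are disjoint. So the inequalities of H\"older and Jensen give
\begin{align*}
\E\sum_i\max_{t:I_t=i}|Y_t|&\le K^{1-\frac1r}\Big(\E\sum_t|Y'_t|^r\Big)^{1/r}+K^\rho\Big(\E\sum_t|Y''_t|^p\Big)^{1/p}\\
&\le vK^{1-\frac1r}T^{\frac1r}+VK^\rho\Big(\sum_{i\notin S}N_i\Big)^{1/p}.
\end{align*}
Since $K\le T/n$, we have $K^{1-1/r}T^{1/r}\le Tn^{1/r-1}$. Thus
\[
\E\Sigma\le2\Big(vTn^{\frac1r-1}+V\sum_{i\ne*}N_i^{1/p}+VK^\rho\Big(\sum_{i\notin S}N_i\Big)^{1/p}\Big).
\]
Substituting this and \eqref{eq:resid} into \eqref{eq:decomp} proves the lemma.\qed

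\subsection{Proof of Theorem~\ref{thm:ubfree}}

Apply Lemma~\ref{lem:master} to each arm $*$, with $S=[K]$, $r=p$ and $v=V$. The first term is at most $2V\gamma KT=2VKn\delta\le2V(Kn/m+1)$. Since $\sum_iN_i=T$, H\"older's inequality gives $\sum_iN_i^{1/p}\le K^\rho T^{1/p}\le Tn^{-\rho}$. The additive $2V$ is absorbed because $Tn^{-\rho}\ge1$.\qed

\subsection{Proof of Theorem~\ref{thm:ubdep}}

We use the self-bounding argument of \citet{wei} and \citet{zimmert}. For i.i.d.\ rewards, $R_T=\sum_{i\ne*}\Delta_iN_i\ge\Delta_{\min}N$. For $A,\Delta>0$ and $s\ge0$,
\begin{equation}\label{eq:young}
As^{1/p}\le\tfrac12\Delta s+\tfrac12(2A)^{1/\rho}\Delta^{-1/\epsilon}.
\end{equation}
Indeed, the first term on the right suffices if $s^\rho\ge2A/\Delta$, and the second suffices otherwise.

With $n=T/K$, we have $\gamma T\le T/(Km)+1/K$. The terms of Lemma~\ref{lem:master} that do not involve the $N_i$ are therefore at most
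\[
Q=\frac T{Km}\sum_i\Delta_i+2V+C\Lambda\,vK(T/K)^{1/r}.
\]
Take $S=\{*\}$ and use $\sum_{i\ne*}N_i^{1/p}\le K^\rho N^{1/p}$. The lemma gives $R_T\le Q+AN^{1/p}$ with $A=2C\Lambda VK^\rho$. Apply \eqref{eq:young} with $\Delta=\Delta_{\min}$, and note that $V^{1/\rho}=u^{1/\epsilon}$. Rearranging,
\[
R_T\le2Q+(4C\Lambda)^{1/\rho}K(u/\Delta_{\min})^{1/\epsilon}.
\]
If all arms satisfy the bound on the moment of order $r$, take $S=[K]$ instead. Apply \eqref{eq:young} to each $N_i$, with $A=C\Lambda V$ and $\Delta=\Delta_i$. This gives
\[
R_T\le2Q+(2C\Lambda)^{1/\rho}\sum_{i\ne*}(u/\Delta_i)^{1/\epsilon}.
\]
In both cases, the term $4V$ in $2Q$ is absorbed by enlarging $C$, because $(u/\Delta_i)^{1/\epsilon}\ge2^{-1/\epsilon}V$.\qed

\section{Proof of Proposition~\ref{prop:frontier}}

Let $n=\lceil T^\alpha\rceil$ and $B=\lceil2K^2\log T\rceil$. Take $T$ large enough that $BKn\le T$. Run $B$ independent copies of \alg{} in succession, each with horizon $Kn$ and parameter $n$. After each copy, draw one arm from the average of the actions that it played. In all remaining rounds, play an arm that was drawn most often.

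Let $R'$ be the regret of one copy on the given instance. Each draw has expected gap $R'/(Kn)$. By Markov's inequality, its gap exceeds $\zeta=2R'/n$ with probability at most $1/(2K)$. A most frequent arm accounts for at least $B/K$ draws. By Hoeffding's inequality, its gap exceeds $\zeta$ with probability at most $\exp(-B/(2K^2))\le1/T$. Hence
\[
R_T\le BR'+\zeta T+2V,
\]
and the term $\zeta T$ can be dropped when $\zeta<\Delta_{\min}$.

Theorem~\ref{thm:ubfree} gives $R'=\Ot(Vn^{1-\rho})$ for fixed $K$. It follows that $\Phi_\epsilon^\pi=\Ot(Tn^{-\rho})=\Ot(T^{1-\alpha\rho})$. On a fixed instance as in the statement, Theorem~\ref{thm:ubdep} gives $R'=\Ot(n^{1/r})$. Then $\zeta<\Delta_{\min}$ for large $T$, and $R_T\le BR'+2V=\Ot(T^{\alpha/r})$.\qed

\end{document}
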